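# Approximate Topological Universality of a Single Bias Feature from Dimension Three On, and Its Failure in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models for dynamical systems reconstruction (DSR) extrapolate across bifurcations by varying latent features that enter their weights affinely. Trede et al. recently proposed to make this coupling sparse and to split the feature into a dynamical and a positional part, assuming that the true system is itself affine and sparse in its control parameter. We determine how far such restrictions can be pushed in continuous time before qualitative behavior is lost. In dimension $M\ge3$, every smooth dissipative family over a compact parameter interval becomes $\dot z=f(z)+pe$, with $e$ a fixed coordinate vector, after an arbitrarily $C^r$-small perturbation and a smooth parameter-dependent change of coordinates and time. One feature acting on one bias therefore reproduces every structurally stable bifurcation scenario, with no additional latent dimension. The threshold is sharp. In dimensions one and two there are open sets of families that no vector field of the same dimension, affine in one injective feature, can reproduce through an equivalence continuous in the parameter. The planar obstruction is a pair of linked curves of fixed points, which a model with split features can realize.

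## 1 Introduction

Whether a lake turns turbid, a cortical circuit seizes, or a heated fluid becomes chaotic depends on control parameters. A useful model of such a dynamical system (DS) should describe what happens at parameter values that were never observed. Hierarchical DSR pursues this goal with networks whose weights are affine functions of a few latent features [2, 3].

Trede, Doll, Weber and Durstewitz [1] study when these models achieve *topological* out-of-domain generalization (OODG), that is, when they predict regimes not topologically equivalent to any seen in training. They assume that the true vector field is affine in the control parameter and that its Jacobian depends on the parameter sparsely, and they list both assumptions as limitations. Their remedies are a sparse, low-rank feature coupling and *feature splitting*. The latter gives one feature to the weights that shape the Jacobian and another to the biases that do not.

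Here we ask how far these restrictions can be tightened. The extreme case is

$$\dot z=f(z)+l\,e,\qquad e=(1,0,\dots,0)^\top. \tag{1}$$

This model has one feature, one nonzero coupling weight, and a Jacobian that does not depend on the feature. If a spare latent unit is available to store the parameter, Eq. (1) can imitate any family (Section 3.2). Without that unit, a function of $M$ variables has to encode a family that depends on $M+1$.

For smooth dissipative flows over a compact parameter interval, we prove two results.

1. **For $M\ge3$ the spare unit is unnecessary.** Up to a parameter-dependent change of coordinates and time, the families (1) are $C^r$-dense for every $r$ (Theorem 1). A finite Neural ODE of this form reproduces any structurally stable family exactly, in the topological sense (Corollary 1.1).
2. **For $M\le2$ it is necessary.** Some open sets of families cannot be reproduced, continuously in the parameter, by any $M$-dimensional vector field affine in one injective feature, however dense its coupling. Our examples are reproduced with split features (Theorem 2).

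From dimension three on, affinity and sparsity thus exclude no robust bifurcation scenario. In the plane, affinity alone already does.

## 2 Related Work

**Bias-driven models.** Constant inputs have been used to steer recurrent networks through bifurcations [4]. Williams et al. [5] prove that tuning the biases of a sufficiently wide random network approximates trajectories over finite times. These constructions use more state variables than the target has. We keep the dimension fixed and compare entire phase portraits.

**Normal forms and ensemble control.** Local bifurcation theory puts a parameter into a standard position near a single bifurcation [6]. Our normal form is global in both state and parameter. The closest idea we know comes from ensemble control, where one rapidly oscillating input steers a whole parameterized family [7]. Lemma 4 adapts it. An autonomous system has no external clock to drive the oscillation, and most of our proof goes into creating regions where a state coordinate can serve as one.

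**Topological limits of narrow networks.** Dimension restricts the input–output maps of Neural ODEs [8], and linking numbers of data sets obstruct classification by narrow networks [9]. In Theorem 2, the linked objects are branches of a bifurcation diagram.

**Flexibility in differential topology.** Lemma 2 uses a corrugation in the style of Nash and of Gromov's convex integration [10, 11]. We also use the compression theorem [12], the inner-product method for normal forms [13], and higher-order averaging [14].

## 3 Background and problem setup

### 3.1 Families of dynamical systems

Let $P=[0,1]$. A *family* is a smooth map $X:\mathbb R^M\times P\to\mathbb R^M$, read as the systems $\dot x=X_p(x)$. We call it *dissipative* if $X_p(x)=-x$ outside the interior of some closed ball $B$ centered at the origin. Every smooth family on a ball extends to a dissipative one on a larger ball. If it points inward on the boundary, the extension need not add recurrent orbits. The norm $\|\cdot\|_{C^r}$ is the supremum of all derivatives in $(x,p)$ of order at most $r$.

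A *model* assigns a locally Lipschitz vector field $Z_l$ on $\mathbb R^N$ to each feature value $l$. A *feature law* is a map $l=g(p)$.

**Definition 1 (Topological reconstruction).** A model with feature law $g$ *reconstructs* $X$ on $B$ if there is a continuous map $(x,p)\mapsto h_p(x)$ from $B\times P$ to $\mathbb R^N$ such that each $h_p$

- is injective,
- sends fixed points (FPs) of $X_p$ to FPs of $Z_{g(p)}$, and
- sends nonconstant orbit segments of $X_p$ onto orbit segments of $Z_{g(p)}$, preserving their direction.

This is the topological equivalence of [1, Def. 1], with continuity in $p$ added. Continuity matters for tipping. Without it, an S-shaped branch on the line, which forces a jump, is indistinguishable from a persistent stable branch next to a closed loop of FPs, which does not.

### 3.2 Affine, split and forced models

We compare three model classes:

| Class | Vector field |
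|---|---|
| split | $f_0(z)+l_{\rm dyn}f_1(z)+l_{\rm pos}\,v$, with $v$ constant |
| affine | $f_0(z)+l\,f_1(z)$ |
| forced | $f(z)+l\,e$ |

The affine class contains the target systems of [1, Eq. 2] and the single-layer Neural ODEs of [1, Eq. 6]. The forced class has a positional feature only.

One additional dimension makes the forced class universal, by a folklore construction. Extend $X$ to all real parameters and set

$$\dot u=-u+l,\qquad \dot x=X_u(x). \tag{2}$$

With $l=p$, the map $h_p(x)=(p,x)$ is a reconstruction. The remaining question is the case $N=M$.

## 4 Structural analysis of single-feature models

### 4.1 Universality in dimension three and above

For a diffeomorphism $h$ and a vector field $Z$, write $h^*Z=(Dh)^{-1}\,Z\circ h$.

**Theorem 1 (Approximate universality of one bias).** *Let $M\ge3$, let $X$ be a dissipative family on $\mathbb R^M$, and let $r\ge1$ and $\varepsilon>0$. There are*

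- *a smooth vector field $f$ on $\mathbb R^M$, equal to $-z$ outside a ball,*
- *diffeomorphisms $h_p$ of $\mathbb R^M$, depending smoothly on $p$, and*
- *a smooth function $\lambda>0$ on $\mathbb R^M\times P$,*

*such that the family $\widetilde X_p=\lambda_p\,h_p^*(f+pe)$ is dissipative and*

$$\|\widetilde X-X\|_{C^r}<\varepsilon .$$

*Moreover, $\lambda=1$ near the FPs of $\widetilde X$.*

*Proof sketch (Full proof in Appx. A.1–A.6.)* For $M\ge3$, the FPs of a generic family sweep out an embedded curve in state space. We first make the family forced near this curve. Elsewhere, rapid shears bend the flow until, at each state, the velocities for all $p$ lie in one open half-space. This lets us push the remaining deviation from a forced family downstream into disjoint thin cylinders. In each cylinder we give $f$ a finely layered structure. A layer crossed at speed $a\pm p$ deflects orbits in proportion to $1/(a\pm p)$. These functions span a dense subspace of $C^r(P)$, so the layers can imitate any dependence on $p$.

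Every property that persists under small perturbations of a family is shared by $\widetilde X$. This covers hyperbolic chaotic sets and nondegenerate fold, Hopf and period-doubling bifurcations, which occur at nearly the same parameter values. Since $\lambda=1$ near the FPs, the forced model also has the same eigenvalues there as $\widetilde X$. It changes them solely by moving its FPs.

Call $X$ *structurally stable* if, for some $r$, every family $X'$ sufficiently $C^r$-close to $X$ on $B\times P$ admits a homeomorphism $(x,p)\mapsto(k_p(x),g(p))$ of $B\times P$ that carries the oriented orbits of $X_p$ to those of $X'_{g(p)}$.

**Corollary 1.1 (Finite networks).** *(Proof in Appx. A.6.) Under the assumptions of Theorem 1, some Neural ODE*

$$\dot z=W_1\tanh(W_2z+b_2)+b_1+l\,e,\qquad z\in\mathbb R^M,$$

*with $l=p$ reconstructs on $B$ a family that is $\varepsilon$-close to $X$ in $C^r(B\times P)$. If $X$ is structurally stable, some such network reconstructs $X$ itself, with a continuous injective feature law.*

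**Consequence for OODG.** A dissipative family on a training range can be continued to larger $p$ in many ways, and Corollary 1.1 applies to each continuation. For $M\ge3$, even a coupling with one nonzero entry therefore rules out no robust continuation. A guarantee of OODG has to use more than the sparsity prior and the in-domain topology, for example agreement of trajectories in fixed coordinates.

### 4.2 An obstruction in dimensions one and two

An *isola* is a closed curve in $\mathbb R^M\times(0,1)$ that consists of FPs and has a neighborhood containing no other FP.

**Theorem 2 (Low-dimensional obstruction).** *For $M\in\{1,2\}$ there are a dissipative family $X$ on $\mathbb R^M$ and an $\varepsilon>0$ with the following properties.*

1. *No family that is $\varepsilon$-close to $X$ in $C^1(B\times P)$ is reconstructed on $B$ by an affine model with $N=M$ and an injective feature law.*
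2. *A smooth split model with $N=M$, $l_{\rm dyn}=p$ and $l_{\rm pos}=p^2$ reconstructs $X$.*

*Proof sketch (Full proof in Appx. A.7.)* In an affine model, a state that is fixed for two feature values is fixed for all of them. Isolas therefore project injectively to state space, and different isolas have disjoint projections. This excludes isolas on the line and linked isolas in the plane. We write down split models that have them.

Injectivity of the feature law is the standing assumption of [1, Eq. 4].

**Corollary 2.1 (Optimal latent dimension).** *Fix $r\ge1$. Let $N(M)$ be the least $N$ such that every dissipative family on $\mathbb R^M$ is a limit in $C^r(B\times P)$ of families reconstructed by $N$-dimensional affine models with injective feature laws. Then*

$$N(M)=\begin{cases}M+1,&M\le2,\\ M,&M\ge3,\end{cases}$$

*and forced models attain this value.*

*Proof.* Invariance of domain gives $N\ge M$. The rest follows from Theorems 1 and 2 and Eq. (2). $\square$

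## 5 Conclusions

From dimension three on, the coupling constraints of [1] can be tightened to a single bias without losing any structurally stable scenario on a compact parameter interval. The true system need not be affine or sparse for this to hold. In dimensions one and two, affinity is a real topological restriction, and feature splitting realizes scenarios that affine models cannot.

**Limitations.** Theorem 1 concerns expressivity. Its coordinate changes depend on $p$ and may be badly conditioned. We give no bound on network width and do not claim that training finds these models. Periods of orbits are not preserved, and the theorem says nothing about the scaling laws as $p\to\infty$ considered in [1]. Theorem 2 does not cover features that enter a hidden layer, since the vector field is then not affine in them. We do not know whether split models are universal in the plane, or whether Theorem 1 has a counterpart for discrete-time models.

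## References

[1] G. Trede, C. R. Doll, E. Weber, D. Durstewitz. Topological out-of-domain generalization in dynamical systems reconstruction. arXiv:2606.22969, 2026.

[2] M. Brenner, E. Weber, G. Koppe, D. Durstewitz. Learning interpretable hierarchical dynamical systems models from time series data. ICLR, 2025.

[3] M. Kirchmeyer et al. Generalizing to new physical systems via context-informed dynamics model. ICML, 2022.

[4] J. Z. Kim, Z. Lu, E. Nozari, G. J. Pappas, D. S. Bassett. Teaching recurrent neural networks to infer global temporal structure from local examples. *Nature Machine Intelligence* 3, 2021.

[5] E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957, 2024.

[6] Y. A. Kuznetsov. *Elements of Applied Bifurcation Theory*. Springer, 3rd ed., 2004.

[7] A. Agrachev, Y. Baryshnikov, A. Sarychev. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133, 2016.

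[8] E. Dupont, A. Doucet, Y. W. Teh. Augmented Neural ODEs. NeurIPS, 2019.

[9] J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.

[10] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[11] Y. Eliashberg, N. Mishachev. *Introduction to the h-Principle*. AMS, 2002.

[12] C. Rourke, B. Sanderson. The compression theorem I. *Geometry & Topology* 5, 399–429, 2001.

[13] C. Elphick, E. Tirapegui, M. E. Brachet, P. Coullet, G. Iooss. A simple global characterization for normal forms of singular vector fields. *Physica D* 29, 1987.

[14] J. A. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2nd ed., 2007.

[15] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

## Appendix A: Proofs

### A.1 Conventions and quoted results

In A.1–A.6, fix $M\ge3$ and $r\ge1$. Cutoffs are smooth, compactly supported and take values in $[0,1]$.

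The substitution $y=x+pe$ turns dissipative families into the class

$$\mathcal X=\{\text{families equal to }-y+pe\text{ outside a ball}\}.$$

A family is *forced* if it has the form $f+pe$.

A *gauge* is a pair $(h,\lambda)$ as in Theorem 1 with $h_p=\mathrm{id}$ and $\lambda=1$ outside a compact set. It acts by $X\mapsto\lambda h^*X$. Gauges form a group, and each acts continuously on $\mathcal X$ in the $C^r$ distance. We only apply gauges for which $\lambda=1$ near the FPs of the resulting family.

Call $X\in\mathcal X$ *good* if it is a $C^r$-limit of such gauge transforms of forced families in $\mathcal X$. We must show that every $X$ is good. Limits of good families are good. Goodness is also invariant under our gauges, because the FPs of a nearby family lie near those of $X$. **We may therefore apply gauges and arbitrarily small perturbations at any stage.**

Besides parametric transversality and isotopy extension, we use two results.

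**(F1) Compression** [12, Thm. 2.1]. *A compact embedded 1-manifold in $\mathbb R^M$, $M\ge3$, together with a nowhere tangent vector field $v$ along it, can be isotoped so that $v$ points in the direction $e$.* We may also adjust the length of $v$ during the isotopy. Isotopy extension, applied to a thin ribbon along $v$, then gives a compactly supported diffeomorphism $k$ with $Dk\,v=e$ along the curve.

**(F2) One-dimensional convex integration** [10, §2.4; 11, Chs. 17–18]. *Let $\gamma(\sigma,p)$ be a smooth map from a rectangle to $\mathbb R^2$, and let $E$ be a closed subset of the rectangle. Suppose that $\partial_\sigma\gamma$ agrees near $E$ with a nowhere zero continuous map on the rectangle. Then $\gamma$ is a uniform limit of smooth maps $\tilde\gamma$ that equal $\gamma$ near $E$ and satisfy $\partial_\sigma\tilde\gamma\ne0$ everywhere.*

### A.2 Normal form near the fixed points

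**Lemma 1.** *After gauges with $\lambda=1$ and arbitrarily small perturbations, any $X\in\mathcal X$ has the following property. There is a compact set $K$ such that $X\neq0$ on $K\times P$ and $X_p(y)=X_0(y)+pe$ for $y\notin K$.*

*Proof.* Extend $X$ slightly beyond $P$. Steps (a) and (b) are carried out over the longer interval, so all curves below continue slightly past their endpoints.

**(a) General position.** Write $J=D_yX$ and $v=\partial_pX$. Add $\chi(y)(a+pb+Ay)$ to $X$, where the cutoff $\chi$ equals 1 near all FPs. For almost all small $(a,b,A)$, parametric transversality gives three properties.

1. Zero is a regular value of $X$, $X_0$ and $X_1$.
2. The vectors $v$ and $Jv$ are linearly independent at every FP. Indeed, $(a,b,A)\mapsto(X,v,J)$ is onto at each point, and the conditions $X=0$, $v\wedge Jv=0$ have codimension $2M-1>M+1$.
3. No state is an FP for two parameter values. Indeed, for $p\neq q$ the map $(a,b)\mapsto(X_p(y),X_q(y))$ is onto, and $2M>M+2$.

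The FP set $\Gamma\subset\mathbb R^M\times P$ is thus a compact 1-manifold. Parameterize it as $(c(s),\pi(s))$, so that $Jc'+\pi'v=0$. If $c'=\kappa v$, then $\kappa Jv+\pi'v=0$, and property 2 gives $\kappa=\pi'=0$. This contradicts $(c',\pi')\ne0$. Together with property 3, it follows that $c$ is an embedded compact 1-manifold and that $v$ is nowhere tangent to it.

**(b) Straightening.** By (F1), a diffeomorphism independent of $p$ makes $v=e$ along $\Gamma$. Properties 1–3 persist. In particular, $Je$ is never parallel to $e$ on $\Gamma$.

**(c) Making $X$ forced near $\Gamma$.** For $y$ near $c$, let $s(y)$ label the nearest point of $c$, and put $\pi(y)=\pi(s(y))$. Define

$$f(y)=X(y,\pi(y))-\pi(y)e,\qquad Z=f+pe .$$

Then $X-Z$ vanishes on $\Gamma$, and so does its differential $(v-e)(dp-d\pi)$.

We raise the order of vanishing inductively. The functions $s(y)$ and $w=Z(y,p)\in\mathbb R^M$ are coordinates near $\Gamma=\{w=0\}$. Note that $s,w_2,\dots,w_M$ do not depend on $p$. Suppose that

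$$X-Z=R(s,w)+O(|w|^{k+1}),$$

where $R$ is a homogeneous polynomial of degree $k\ge2$ in $w$. Let $u(s,w)$ be another such polynomial. After a cutoff close to $\Gamma$, the map $h_p(y)=y+u$ is a gauge. Since $2k-1\ge k+1$,

$$h^*X-Z=R+L_Ju+O(|w|^{k+1}),\qquad L_Ju=Ju-(\partial_wu)Jw,\qquad J=J(s).$$

We claim that $u$ can be chosen so that $\varphi=R+L_Ju$ does not involve $w_1$. Equivalently, the linear map $(u,\varphi)\mapsto\varphi-L_Ju$, with $\varphi$ free of $w_1$, is onto the vector-valued homogeneous polynomials of degree $k$.

Use the inner product of [13], in which distinct vector monomials are orthogonal and $w^\alpha$ has squared norm $\alpha!$. Multiplication by $w_j$ is adjoint to $\partial_{w_j}$, so the adjoint of $L_J$ is $L_{J^\top}$. A polynomial $Q$ orthogonal to the range is therefore divisible by $w_1$ and satisfies $L_{J^\top}Q=0$. The latter means

$$Q(\exp(tJ^\top)w)=\exp(tJ^\top)\,Q(w).$$

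Hence $Q$ vanishes on every orbit of $\dot w=J^\top w$ that meets $\{w_1=0\}$. Since $Je$ is not parallel to $e$, this flow crosses the hyperplane transversally somewhere. So $Q$ vanishes on an open set, and $Q=0$. This proves the claim.

A smooth family of surjective linear maps has a smooth right inverse, so $u$ and $\varphi$ can be taken smooth in $s$. The term $\varphi$ is a function of $y$ alone and vanishes on $c$. Replacing $X$ by $h^*X$ and $f$ by $f+\varphi$ raises the order by one, without changing first derivatives on $\Gamma$.

Eventually $X-Z=O(|w|^{r+1})$. Subtract $\chi(w/\delta)(X-Z)$ from $X$, where $\chi$ is a cutoff equal to 1 near zero. This perturbation is $O(\delta)$ in $C^r$ and leaves the FP set unchanged. Now $X=Z$ near $\Gamma$, and

$$Z(c(s),p)=(p-\pi(s))\,e .$$

**(d) Removing tangencies.** Let $S=c\times P$. A *tangency* is a point of $S\setminus\Gamma$ at which $X$ is parallel to $c'$. There are none near $\Gamma$. Being a tangency imposes $M-1$ conditions on the surface $S$. After a small generic perturbation supported away from $\Gamma$, there are therefore none if $M\ge4$. If $M=3$, there are finitely many, all nondegenerate and in the interior of $S$. Moving them separately, we give them distinct values of $s$.

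Let $M=3$ and consider a tangency $(s_0,p_0)$ with $p_0>\pi(s_0)$. The opposite case is symmetric. Orient $c$ so that $X$ is a positive multiple of $c'$ there, and fix $p_1\in(\pi(s_0),p_0)$. For $p\in[p_1,1]$, the vector $X_p(c(s_0))$ is nonzero and is not a negative multiple of $c'(s_0)$. Some covector $\nu_p$, smooth in $p$, is therefore positive on both vectors.

Take small flow-box coordinates $(\sigma,z)\in\mathbb R\times\mathbb R^2$ at $c(s_0)$, smooth in $p\in[p_1,1]$, with $\sigma=\nu_p(y-c(s_0))$ and $z$ constant along orbits. In them, $c$ is a graph $z=\gamma(\sigma,p)$ over $|\sigma|\le\delta$, and $\partial_\sigma\gamma$ vanishes only at $(0,p_0)$.

The rectangle $[-\delta,\delta]\times[p_1,1]$ retracts onto a thin neighborhood of its three sides $\sigma=\pm\delta$ and $p=p_1$. So (F2) applies with $E$ the union of these sides, and gives $\tilde\gamma$. Let $\chi(z)$ be a cutoff equal to 1 near the values of $\gamma$. If $\tilde\gamma$ is uniformly close enough to $\gamma$, then

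$$(\sigma,z)\mapsto\big(\sigma,\ z+\chi(z)(\tilde\gamma-\gamma)(\sigma,p)\big)$$

is a gauge supported away from $\Gamma$. Within the box, it sends $c$ to a curve nowhere tangent to $X_p$. Pulling $X$ back removes the tangency and creates no new one. Repeat this for each tangency.

**(e) Making $X$ forced near $S$.** The field

$$U(s,p)=\frac{X(c(s),p)}{p-\pi(s)}$$

equals $e$ near $\Gamma$ and is now linearly independent of $c'(s)$ on all of $S$. Choose smooth covectors $\omega(s,p)$ with $\omega(U)=1$ and $\omega(c')=0$, and solve

$$\partial_pA=(\partial_pU\otimes\omega)A,\qquad A(s,\pi(s))=I.$$

The matrices $A$ are invertible and equal $I$ near $\Gamma$. By uniqueness of solutions, $Ac'=c'$ and $Ae=U$.

Let $\Phi$ denote flows. For small $t$ and small $n\perp c'(s),e$, define

$$G_p\big(\Phi^{Z_p}_t(c(s)+n)\big)=\Phi^{X_p}_t\big(c(s)+A(s,p)n\big).$$

Near each point of $S\setminus\Gamma$, the variables $(s,n,t)$ are coordinates, so this defines $G$ there. It is the identity near the points of $S\setminus\Gamma$ that are close to $\Gamma$. It therefore extends by the identity to a neighborhood of $S$. Each $G_p$ fixes $c$ pointwise, has derivative $A$ along $c$, and satisfies $G_p^*X_p=Z_p$.

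For $0\le\tau\le1$, the maps

$$G_p^\tau(y)=G_{\pi(y)+\tau(p-\pi(y))}(y)$$

also fix $c$ pointwise and have invertible derivative there. They form an isotopy of embeddings of a neighborhood of $c$, from the identity to $G_p$. Cutting off its generating vector field and integrating gives a gauge that equals $G$ near $S$.

After this gauge, $X$ is forced on $V\times P$ for an open set $V\supset c$, and all FPs lie on $c$. Take $K$ to be a large closed ball with $V$ removed. $\square$

### A.3 A common half-space

**Lemma 2.** *Let $\Omega\subset\mathbb R^M$ be bounded and open. Let $\eta_p$, $p\in P$, be a smooth family of nowhere zero one-forms near $\overline\Omega$, independent of $p$ outside a compact subset of $\Omega$. For every $\varepsilon>0$ there are a one-form $\xi$ and diffeomorphisms $h_p$, smooth in $p$ and supported in a compact subset of $\Omega$, such that*

$$|h_p^*\xi-\eta_p|<\varepsilon\quad\text{on }\overline\Omega\times P .$$

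*Proof.* Call a path $\eta+s\,b\,\alpha$, $0\le s\le1$, *elementary* if $\alpha$ is a constant covector and $b$ is a function compactly supported in an open ball $D$, where $\overline D\subset\Omega$ and $\alpha\wedge\eta\ne0$ on $\overline D$.

**Reduction to elementary paths.** Near any $(y,p)$ there is a basis of constant covectors none of which is parallel to $\eta_p$. A partition of unity therefore gives a finite sum

$$\partial_p\eta_p=\sum_j b_j(y,p)\,\alpha_j .$$

Here $b_j$ is supported in the product of a ball $D_j$ and a closed interval $P_j$, and $\alpha_j\wedge\eta_p\ne0$ on $\overline{D_j}\times P_j$.

Cut $P$ into $m$ equal intervals. On each of them, add the nonzero increments $(\int b_j\,dp)\,\alpha_j$ one after another. The resulting path stays within $O(1/m)$ of $\eta_p$, so for large $m$ each of its pieces is elementary. Traverse each piece with a smooth function $s(p)$ that is constant near the junctions. It suffices to prove the lemma for this concatenation.

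**One elementary path.** Since $M\ge3$ and $D$ is a ball, there are vector fields on $D$ with

$$0\ne w_1\in\ker\alpha\cap\ker\eta,\qquad w_2\in\ker\alpha,\qquad \eta(w_2)=1 .$$

Choose a one-form $\beta$, compactly supported in $D$, with $\beta(w_1)=1$ and $\beta(w_2)=0$ on the support of $b$. For $\delta,\mu>0$, put $\theta=\alpha(y)/\mu$ and

$$\tilde\eta=\eta+\delta\cos\theta\;\beta,\qquad k_s(y)=y+\mu\,s\,b(y)\Big(\frac2\delta\sin\theta\;w_1-\frac12\sin2\theta\;w_2\Big).$$

Fix $\delta$ and let $\mu\to0$. Then

$$Dk_s=I+s\,b\;\zeta\otimes\alpha+O(\mu),\qquad \zeta=\frac2\delta\cos\theta\;w_1-\cos2\theta\;w_2 .$$

Since $\alpha(\zeta)=0$, we have $\det Dk_s=1+O(\mu)$. So $k_s$ is a proper local diffeomorphism of $\mathbb R^M$, and hence a diffeomorphism. It preserves $\theta$ exactly, which gives $\tilde\eta(k_s(y))=\tilde\eta(y)+O(\mu)$. On the support of $b$,

$$\tilde\eta(\zeta)=2\cos^2\theta-\cos2\theta=1 .$$

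Consequently

$$k_s^*\tilde\eta=\tilde\eta+s\,b\,\alpha+O(\mu),\qquad \tilde\eta-\eta=O(\delta). \tag{3}$$

**Concatenation.** We show by induction that the first $j$ pieces can be followed with arbitrarily small error. For $j=0$, take $\xi=\eta_0$ and $h=\mathrm{id}$.

Suppose that $(\xi,h_p)$ follows the first $j$ pieces with error less than $\varepsilon'$ and ends at the diffeomorphism $h$. For small $\varepsilon'$, the form $h^*\xi$ is independent of the next covector $\alpha$ on the next closed ball. Apply (3) with $\eta=h^*\xi$. Replace $\xi$ by $(h^{-1})^*\tilde\eta$, and continue the isotopy by $h\circ k_{s(p)}$.

On the earlier pieces the pulled-back forms change by $O(\delta)$, because those diffeomorphisms are already fixed. On the new piece the pulled-back form is $k_{s(p)}^*\tilde\eta$. Choosing first $\delta$ and then $\mu$ small keeps the total error below $2\varepsilon'$. $\square$

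### A.4 Concentration in disjoint cylinders

**Lemma 3.** *Let $Y,Z\in\mathcal X$ agree outside a compact subset $K$ of a bounded open set $\Omega$. Suppose that a one-form $\xi$ is positive on $Y_p$ and $Z_p$ throughout $\overline\Omega$, for all $p$. Then a gauge supported in $\Omega$ transforms $Y$ into a family $Y'$ with the following properties.*

- *$Y'-Z$ is supported in the interiors of finitely many disjoint compact cylinders $C_i\subset\Omega$.*
- *For each $i$, some constant covector $\nu_i$ with $\nu_i(e)\ne0$ is positive on $Y'$ and $Z$ throughout $C_i\times P$.*

*Proof.* Change time so that $\xi(Y)=\xi(Z)$. On $\Omega$, divide both families by this common positive function. We multiply back at the end. Thus we may assume $\xi(Y)=\xi(Z)=1$.

**Flat charts.** Let $\rho>0$ be small. For $y\in K$, choose a covector $\nu_y$ within $\rho$ of $\xi(y)$, with $\nu_y(e)\neq0$. Let $\Pi_y$ be the orthogonal projection onto $\ker\nu_y$. Define coordinates and boxes by

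$$x=\rho^{-1}\,\Pi_y(\,\cdot-y),\qquad t=\rho^{-3/2}\,\nu_y(\,\cdot-y),\qquad Q_y(a)=\{|x|\le a,\ |t|\le a\}.$$

If $Q_y(5)$ meets $Q_{y'}(5)$, then $|\nu_y-\nu_{y'}|=O(\rho)$. The affine transition map therefore differs by $O(\rho^{1/2})$ from a Euclidean motion in $x$ combined with a translation in $t$.

Call a $\rho$-dependent family $V$ *nearly vertical* if, as $\rho\to0$, the field $\rho^{3/2}V$ tends to $\partial_t$ on $Q_y(5)$ with all derivatives in $(x,t)$, uniformly in $y$ and $p$. This convergence is preserved by the transition maps. Both $Y$ and $Z$ are nearly vertical.

**Choice of cylinders.** Take a maximal set of points $y_i\in K$ whose boxes $Q_i(1/4)$ are disjoint. For small $\rho$, the boxes $Q_i(3/4)$ cover $K$. By comparing volumes, each $Q_i(5)$ meets at most $n_0$ of the others, where $n_0\ge1$ depends only on $M$. Color the indices with $n_0+1$ colors so that boxes $Q_i(5)$ of the same color are disjoint.

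Put $d=1/(4n_0)$. Choose heights $\tau_i\in[2,3]$ successively so that the cylinders

$$C_i=\{|x|\le2,\ \tau_i\le t\le\tau_i+d\}\subset Q_i(5)$$

are disjoint. This is possible for the following reason. In chart $i$, an earlier neighboring cylinder has $t$-range of length at most $2d$, so it excludes an interval of heights of length at most $3d$. The total excluded length is at most $3dn_0<1$.

**Pushing the difference downstream.** Let $\chi_i$ be one fixed cutoff, written in chart $i$, that equals 1 on $Q_i(3/4)$ and is supported in $Q_i(1)$. Put

$$R_j=(Y-Z)\prod_{\mathrm{color}(i)\le j}(1-\chi_i),$$

so that $R_0=Y-Z$ and $R_{n_0+1}=0$. We construct nearly vertical gauge transforms $V_j$ of $Y$ such that $V_j-Z-R_j$ is supported in the interiors of the cylinders. Start with $V_0=Y$.

Given $V=V_{j-1}$, put $V'=V-R_{j-1}+R_j$. This family is nearly vertical, because $\rho^{3/2}(Y-Z)\to0$ and the cutoffs have bounded derivatives in every chart. It differs from $V$ only in the boxes $Q_i(1)$ of color $j$. The corresponding boxes $Q_i(5)$ are disjoint, so we treat them separately.

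Let $T_t$ and $T'_t$ transport $x$ from the level $-2$ to the level $t\in[-4,4]$ along $V$ and $V'$, respectively. On $|x|\le3$, put $k_t=T'_t\circ T_t^{-1}$. These maps depend smoothly on $p$ and tend to the identity with all derivatives in $(x,t)$. They equal the identity for $t\le-1$. For small $\rho$ they also equal it for $|x|\ge3/2$, since those orbits miss $Q_i(1)$.

Let $\sigma(t)$ decrease from 1 to 0 within the middle third of $[\tau_i,\tau_i+d]$, using a fixed profile. Then

$$h(x,t)=\big(x+\sigma(t)(k_t(x)-x),\ t\big)$$

is a diffeomorphism supported in the interior of $Q_i(5)$, and it tends to the identity with all derivatives. Below the middle third, it maps $V$-orbits to $V'$-orbits. Above the middle third, and also for $|x|\ge3/2$, it is the identity and $V=V'$.

Push $V$ forward by $h$, and change time so that the $t$-component equals that of $V'$. The result $V_j$ is nearly vertical and equals $V'$ outside a compact subset of the interior of $C_i$.

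The number of steps does not depend on $\rho$, so all of them succeed for small $\rho$. Take $Y'=V_{n_0+1}$ and $\nu_i=\nu_{y_i}$. Positivity follows from near verticality. $\square$

### A.5 Layering

**Lemma 4.** *Let $Y$ and $Z=f+pe$ agree outside a compact subset $K$ of a bounded open set $U$. Suppose that a constant covector $\nu$ with $\nu(e)\ne0$ is positive on both throughout $\overline U\times P$. For every $\varepsilon>0$ there is a smooth $\tilde f$, equal to $f$ outside a compact subset of $U$, such that a gauge supported in $U$ brings $\tilde f+pe$ within $C^r$ distance $\varepsilon$ of $Y$.*

*Proof.* Choose linear coordinates $y=(x,t)$ in which $t$ is a positive multiple of $\nu$ and $e=\pm\partial_t$. The *slope* of a field $V=(V^x,V^t)$ with $V^t>0$ is $V^x/V^t$. The slope of $Z$ is $f^x/(f^t\pm p)$.

**Approximating the slope.** The closed span in $C^r(P)$ of the functions $1/(a\pm p)$, $a>1$, contains their derivatives in $a$. It thus contains every positive power of $1/(2\pm p)$, and by the Weierstrass theorem it is all of $C^r(P)$.

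The difference between the slopes of $Y$ and $Z$ is supported in $K$, and its Bernstein polynomials in $p$ converge to it in $C^r$. Hence the slope of $Y$ is approximated in $C^r$, as closely as we wish, by

$$\bar s(y,p)=\frac{f^x}{f^t\pm p}+\sum_{j=1}^m\frac{u_j(y)}{a_j\pm p},$$

with constants $a_j>1$ and smooth $u_j$ supported in $K$.

**Realizing $\bar s$ as a mean.** Take disjoint closed arcs $I_0,\dots,I_m$ in the circle $\mathbb R/\mathbb Z$, and smooth functions of $\theta\in\mathbb R/\mathbb Z$ as follows:

- $\psi_j$ has mean 1 and is supported in $I_j$;
- $a(\theta)>1$, and $a=a_j$ on $I_j$ for $j\ge1$;
- $0\le\omega\le1$, with $\omega=0$ on $I_0$ and $\omega=1$ on the other arcs.

Let $\chi_1,\chi_2$ be cutoffs supported in $U$, with $\chi_2=1$ on $K$ and $\chi_1=1$ on the support of $\chi_2$. Define $\hat f(y,\theta)$ by

$$\hat f^t=(1-\chi_2\omega)f^t+\chi_2\,\omega\,a,\qquad \hat f^x=(1-\chi_1+\chi_1\psi_0)f^x+\sum_{j=1}^m u_j\psi_j .$$

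By convexity, $\hat f^t\pm p>0$. Wherever the first term of $\hat f^x$ is nonzero, $\hat f^t=f^t$. Wherever $u_j\psi_j$ is nonzero, $\hat f^t=a_j$. The mean over $\theta$ of the slope $\hat f^x/(\hat f^t\pm p)$ is therefore exactly $\bar s$.

**Averaging.** Set $\tilde f(y)=\hat f(y,t/\mu)$. We claim that for each $k\ge0$ and small $\mu$, a change of the $x$-coordinate supported in $U$ brings the slope of $\tilde f+pe$ to the form

$$\bar s(y,p)+\mu\,E(y,p,\mu)+\mu^k\,w(y,p,t/\mu,\mu).$$

Here $E$ and $w$ are smooth up to $\mu=0$ and vanish outside the support of $\chi_1$, and $w$ is periodic with mean zero in its third argument.

The claim holds for $k=0$ with $E=0$. Given it for $k$, let $W$ be the mean-zero primitive of $w$ in $\theta$, and substitute

$$x=x'+\mu^{k+1}W(x',t,p,t/\mu,\mu).$$

For small $\mu$ this is a diffeomorphism on each level of $t$. Its derivative in the fast variable cancels the term $\mu^kw$. By Taylor's formula, every other new term is $\mu^{k+1}$ times a smooth periodic function that vanishes outside the support of $\chi_1$. Moving the mean of these terms into $\mu E$ proves the claim for $k+1$.

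For $k=r+1$, the slope is within $O(\mu)$ of $\bar s$ in $C^r$. Change time so that the $t$-component equals $Y^t$. The resulting family differs from $Y$ by $Y^t$ times the difference of slopes, which is arbitrarily small in $C^r$. $\square$

### A.6 Proofs of Theorem 1 and Corollary 1.1

*Proof of Theorem 1.* By A.1, we may assume that $X$ satisfies the conclusion of Lemma 1. Choose a bounded open set $\Omega\supset K$ whose closure contains no FP for any $p$.

For $y\notin K$ near $\overline\Omega$, the vectors $X_p(y)$ form a line segment that avoids zero. Some covector is positive on this segment. A partition of unity gives a one-form $\xi_0$ that is positive on every $X_p$ at all such $y$. With a cutoff $\chi$ supported in $\Omega$ and equal to 1 near $K$, put

$$\eta_p=\chi\,\langle X_p,\cdot\,\rangle+(1-\chi)\,\xi_0 .$$

Then $\eta_p(X_p)>0$ near $\overline\Omega$. Lemma 2 gives $\xi$ and $h_p$ with $(h_p^*\xi)(X_p)>0$ on $\overline\Omega$. The family $Y_p=(h_p^{-1})^*X_p$ thus satisfies $\xi(Y_p)>0$ on $\overline\Omega$. It is still forced outside a compact set $K'\subset\Omega$.

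Take a cutoff $\chi'$ supported in $\Omega$ and equal to 1 near $K'$. For a large constant $\Lambda$, define

$$Z_p=(1-\chi')\,Y_p+\chi'\,(\Lambda Y_0+pe).$$

Then $\partial_pZ=e$ everywhere, so $Z\in\mathcal X$ is forced. Moreover, $\xi(Z_p)>0$ on $\overline\Omega$, and $Z=Y$ outside the support of $\chi'$.

Lemma 3 concentrates the difference in disjoint cylinders. Apply Lemma 4 in the interior of each cylinder. Because the supports are disjoint, the modifications combine into one forced family and one gauge. Hence $X$ is good. All time changes were supported in $\Omega$, away from the FPs. Undoing the substitution $y=x+pe$ proves the theorem. $\square$

*Proof of Corollary 1.1.* Apply Theorem 1 with $\varepsilon/2$. Networks with one hidden $\tanh$ layer are $C^r$-dense on compact sets [15]. Approximate $f$ by such a network $f_{\rm net}$ on a ball containing all $h_p(B)$. Then $X'=\lambda h^*(f_{\rm net}+pe)$ is $\varepsilon$-close to $X$ on $B\times P$, and $h_p$ is a reconstruction of $X'$.

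If $X$ is structurally stable, choose $r$ and $\varepsilon$ accordingly, and let $(k_p,g)$ be the equivalence from $X$ to $X'$. Then $h_{g(p)}\circ k_p$ reconstructs $X$ with feature law $g$. $\square$

### A.7 Proof of Theorem 2

Put $q=4p-2\in[-2,2]$. Let $\chi$ be a cutoff equal to 1 for $|z|\le3$ and to 0 for $|z|\ge4$.

**The example on the line.** Set

$$S_p(z)=\chi\,(1-z^2)-(1-\chi)(z+9)-q^2 .$$

This is negative for $3\le|z|\le4$. Its FPs are the isola $z^2+q^2=1$ and the branch $z_*(p)=-9-q^2$.

**The example in the plane.** Identify $\mathbb R^2$ with $\mathbb C$, and set

$$a(z)=\operatorname{Im}z+i\,(|z-1|^2-2),\qquad b(z)=-\operatorname{Im}z+i\,(|z+1|^2-2),$$

$$S_p(z)=\chi\,(q-a)(q-b)+(1-\chi)(q^2-9-z).$$

For $3\le|z|\le4$,

$$\operatorname{Re}\,(q-a)(q-b)\le4-(|z|^2-1)^2+4|z|^2<0,\qquad \operatorname{Re}\,(q^2-9-z)\le-1 .$$

The FPs are therefore the branch $z_*(p)=q^2-9$ and the two isolas

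$$\Gamma_1=\{|z-1|^2=2,\ q=\operatorname{Im}z\},\qquad \Gamma_2=\{|z+1|^2=2,\ q=-\operatorname{Im}z\}.$$

Their projections to the plane cross transversally, at $z=\pm i$ only. At $z=i$ the curve $\Gamma_1$ has the larger value of $q$, and at $z=-i$ it has the smaller one. Their linking number is thus $\pm1$.

**Part 2.** In both examples, $S_p$ is quadratic in $p$, and the coefficient of $p^2$ does not depend on $z$. So $S$ is a split model with features $(p,p^2)$. The family

$$X_p(x)=S_p(x+z_*(p))$$

is dissipative, and the translation $h_p(x)=x+z_*(p)$ reconstructs it.

**Part 1.** The differential of $X$ in $(x,p)$ has rank $M$ along each isola. In the planar case this holds because exactly one of the factors $q-a$ and $q-b$ vanishes there, and that factor has rank 2. Every family $X'$ sufficiently $C^1$-close to $X$ therefore has an isola if $M=1$, and two isolas with linking number $\pm1$ if $M=2$.

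Suppose that $f_0+l f_1$, with an injective feature law $g$, reconstructs $X'$ through maps $h_p$. Put $H(x,p)=(h_p(x),p)$ and

$$\mathcal E=\{(z,p)\in\mathbb R^M\times P:\ f_0(z)+g(p)f_1(z)=0\}.$$

By invariance of domain, $H$ is an open embedding of $O=\operatorname{int}B\times(0,1)$. By Definition 1, a point of $O$ is mapped into $\mathcal E$ exactly when it is an FP. The image of each isola is thus open in $\mathcal E$. Being compact and connected, it is a connected component of $\mathcal E$.

If $(z,p)$ and $(z,p')$ lie in $\mathcal E$ with $p\ne p'$, then $f_0(z)=f_1(z)=0$. The whole segment $\{z\}\times P$ then lies in $\mathcal E$. Such a segment cannot meet the image of an isola, since that component does not reach $p=0$. Hence the projection $(z,p)\mapsto z$ is injective on the union of the images of the isolas.

For $M=1$, this embeds a circle in the line, which is impossible.

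For $M=2$, denote the isolas of $X'$ again by $\Gamma_1,\Gamma_2$, and consider

$$\Psi(u,v)=\frac{H(u)-H(v)}{|H(u)-H(v)|}\in S^2$$

on pairs of distinct points of $O$. On $\Gamma_1\times\Gamma_2$, this map never takes a value parallel to the $p$-axis. Its degree there is zero.

On the other hand, $O$ is convex and open. The map $(u,v)\mapsto(u-v)/|u-v|$ is therefore a homotopy equivalence from the space of distinct pairs to $S^2$. A homotopy inverse is $w\mapsto(o+\delta w,\,o-\delta w)$, for any $o\in O$ and small $\delta>0$. It follows that the degree of $\Psi$ on $\Gamma_1\times\Gamma_2$ is the linking number $\pm1$ times the degree of

$$w\mapsto\Psi(o+\delta w,\,o-\delta w).$$

This last map is odd, so its degree is odd by Borsuk's theorem. The degree of $\Psi$ on $\Gamma_1\times\Gamma_2$ is then nonzero, a contradiction. $\square$
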